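# A Short Proof of the Global Convergence of a Modified PRP Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zou, and Song proved that their modified PRP method with the Wolfe line search satisfies $\liminf_{k\to\infty}\|g_k\|=0$ when the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a short, self-contained proof. It consists of a one-line induction followed by one application of each Wolfe condition, and it uses neither the Zoutendijk condition nor Property (∗). The proof requires only that the objective function be continuously differentiable and bounded below. Under the original assumptions, it also gives $\min_{k\le N}\|g_k\|=O(N^{-1/2})$.

## 1. Introduction

Nonlinear conjugate gradient methods store only a few vectors, which makes them a standard choice for large instances of the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

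Throughout, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, $g=\nabla f$, and $\|\cdot\|$ is the Euclidean norm. With $g_k=g(x_k)$ and stepsizes $\alpha_k>0$, these methods take the form

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.3}$$

Two classical choices of $\beta_k$ are the Fletcher–Reeves (FR) parameter [1] and the Polak–Ribière–Polyak (PRP) parameter [2, 3]:

$$\beta_k^{\mathrm{FR}}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\mathrm{PRP}}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}. \tag{1.4}$$

Powell [4] showed that the PRP method can fail on nonconvex functions. Gilbert and Nocedal [5] proved convergence for $\max\{0,\beta_k^{\mathrm{PRP}}\}$ under sufficient descent and the Wolfe conditions, and introduced Property (∗) for that purpose.

Following Yu, Zhao, and Wei [6], Liu, Zou, and Song [7] proposed the modified PRP (MPRP) method studied here. Their main result [7, Theorem 3.5] is proved by the Gilbert–Nocedal scheme. It combines the Zoutendijk condition [8], square summability of the changes in $d_k/\|d_k\|$, Property (∗), a lemma counting long steps, and a final argument on blocks of iterations.

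The shortest route we know through existing results starts from the observation that the MPRP parameter is at most a fixed fraction of $\beta_k^{\mathrm{FR}}$. Lucambio Pérez and Prudente [9] proved convergence for such parameters under sufficient descent, the Wolfe conditions, and Lipschitz and lower-bound assumptions, in the wider setting of vector optimization. They recently treated the whole range $0\le\beta_k\le\beta_k^{\mathrm{FR}}$ [10, Theorems 4.3 and 5.1(b)]. These are the closest results to ours. This line of argument goes back to Zoutendijk [8] and Al-Baali [11]. One squares (1.3), controls the cross term, and shows that $\|d_k\|^2/\|g_k\|^4$ grows at most linearly if the gradients stay away from zero. Divergence of the harmonic series then contradicts the Zoutendijk condition, which has to be proved separately.

We replace these steps by a direct bound on the slope of $f$ along $d_k$. As long as the gradient norms remain at least $r>0$,

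$$\frac{-g_k^Td_k}{\|d_k\|}\ge mr, \tag{1.5}$$

where $m\in(0,1)$ is the parameter of the method. If this holds for all $k$ and $f$ is bounded below, the first Wolfe condition makes the iterates converge. The second keeps consecutive gradients a fixed distance apart, which contradicts the continuity of $g$.

The elementary devices involved are known. Bounds on $\|d_k\|$ by the triangle inequality and a contraction occur, for example, in Zhang, Zhou, and Li [12]. Our use of the line search conditions goes back to Wolfe [13], and bounding the length of the path by the decrease of $f$ is familiar from Absil, Mahony, and Andrews [14]. Li, Ni, and Zhang [15] study non-Lipschitz gradients for a different PRP variant, in which a cap on $\beta_k$ enforces a uniform angle condition. Our contribution is the estimate (1.5) for the unaltered MPRP method and the resulting proof.

Section 2 recalls the method and derives its basic inequality. Section 3 proves global convergence, and Section 4 concludes.

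## 2. Modified PRP Method

Fix $m\in(0,1)$. The parameter introduced in [7] is

$$\beta_k=\begin{cases}\dfrac{\|g_k\|^2-|g_k^Tg_{k-1}|}{\max\{0,g_k^Td_{k-1}\}+\|g_{k-1}\|^2}, & \text{if } m\|g_k\|^2\le|g_k^Tg_{k-1}|\le\|g_k\|^2,\\[2ex] 0, & \text{otherwise.}\end{cases} \tag{2.1}$$

### 2.1. The MPRP Algorithm

*Step 1.* Choose $x_1\in\mathbb R^n$ and put $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise form $d_k$ from (1.3) and (2.1).

*Step 3.* Select $\alpha_k>0$ by a line search and obtain $x_{k+1}$ from (1.2).

*Step 4.* Increase $k$ by one and return to Step 2.

For fixed $0<\delta<\sigma<1$, the Wolfe line search accepts $\alpha_k$ when

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{2.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.3}$$

The following statement contains everything we need from (2.1). It holds for any line search.

**Theorem 2.1.** *At every iteration $k\ge2$ of the MPRP method with $g_k\neq0$, we have $\beta_k\ge0$ and*

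$$m\|g_k\|^2+\beta_k\|g_{k-1}\|^2\le\min\{\|g_k\|^2,\,-g_k^Td_k\}. \tag{2.4}$$

*Proof.* In both branches of (2.1), $\beta_k\ge0$ and

$$\beta_k\left(\max\{0,g_k^Td_{k-1}\}+\|g_{k-1}\|^2\right)\le(1-m)\|g_k\|^2.$$

Hence the left side of (2.4) is at most $\|g_k\|^2-\max\{0,\beta_kg_k^Td_{k-1}\}$. This equals the right side, because $-g_k^Td_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}$ by (1.3). □

Together with $d_1=-g_1$, inequality (2.4) gives the sufficient descent property

$$g_k^Td_k\le-m\|g_k\|^2,\qquad k\ge1. \tag{2.5}$$

In particular, $d_k\ne0$ whenever $g_k\ne0$.

*Remark 2.2.* In [7, (2.6)], the descent property is printed as $g_k^Td_k<-\|g_k\|^2$, and it is listed among the hypotheses of the main theorem there. That inequality fails at $k=1$; the argument given for it establishes (2.5). We impose no descent hypothesis below, so the discrepancy has no effect on our proof.

## 3. Global Convergence of the Modified PRP Method

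The main theorem of [7] is stated under the following assumption.

**Assumption H**

(i) The set $\Omega=\{x\in\mathbb R^n: f(x)\le f(x_1)\}$ is bounded.

(ii) For some $L>0$, we have $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in a neighborhood of $\Omega$.

Under (i), $\Omega$ is compact, so $f$ is bounded below. This is the only consequence of Assumption H needed for convergence.

**Lemma 3.1.** *Consider the MPRP method with any line search. If $\|g_j\|\ge r>0$ for $1\le j\le k$, then*

$$mr\|d_k\|\le\min\{\|g_k\|^2,\,-g_k^Td_k\}. \tag{3.1}$$

*Proof.* We use induction on $k$. For $k=1$, we have $mr\|d_1\|\le\|g_1\|^2=-g_1^Td_1$. For $k\ge2$, the triangle inequality and the induction hypothesis $mr\|d_{k-1}\|\le\|g_{k-1}\|^2$ give

$$mr\|d_k\|\le mr\|g_k\|+\beta_k\,mr\|d_{k-1}\|\le m\|g_k\|^2+\beta_k\|g_{k-1}\|^2.$$

Now apply (2.4). □

**Theorem 3.2.** *Let $f$ be continuously differentiable and bounded below, as is the case under Assumption H. Then the MPRP method with the Wolfe line search (2.2)–(2.3) either stops at a stationary point or satisfies*

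$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.2}$$

*Proof.* Otherwise there is $r>0$ with $\|g_k\|\ge r$ for all $k$. By (2.2) and (3.1),

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_k(-g_k^Td_k)\ge\delta mr\|x_{k+1}-x_k\|. \tag{3.3}$$

By the Cauchy–Schwarz inequality, (2.3), and (3.1),

$$\|g_{k+1}-g_k\|\ge\frac{(g_{k+1}-g_k)^Td_k}{\|d_k\|}\ge(1-\sigma)\frac{-g_k^Td_k}{\|d_k\|}\ge(1-\sigma)mr. \tag{3.4}$$

Since $f$ is bounded below, summing (3.3) gives $\sum_k\|x_{k+1}-x_k\|<\infty$, so $\{x_k\}$ converges. Continuity of $g$ then gives $g_{k+1}-g_k\to0$, contradicting (3.4). □

This completes the proof of [7, Theorem 3.5]. When the Lipschitz constant is available, the same two inequalities give a rate.

**Corollary 3.3.** *Suppose that Assumption H holds and that the MPRP method with the Wolfe line search performs at least $N\ge1$ steps. Then*

$$\min_{1\le k\le N}\|g_k\|^2\le\frac{L\,\bigl(f(x_1)-\inf f\bigr)}{\delta(1-\sigma)m^2N}. \tag{3.5}$$

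*Proof.* Put $r=\min_{1\le k\le N}\|g_k\|>0$. Then (3.1), and hence (3.3) and (3.4), hold for $k\le N$. By (3.3), the points $x_1,\dots,x_{N+1}$ lie in $\Omega$. Therefore

$$f(x_k)-f(x_{k+1})\ge\frac{\delta mr}{L}\|g_{k+1}-g_k\|\ge\frac{\delta(1-\sigma)m^2r^2}{L}.$$

Summing over $k=1,\dots,N$ gives (3.5). □

*Remark 3.4.* The argument also shortens the scalar case of the result of [9] described in the introduction. Suppose that $|\beta_k|\le\theta\beta_k^{\mathrm{FR}}$ and $g_k^Td_k\le-c\|g_k\|^2$, with constants $0\le\theta<1$ and $c>0$. If $\|g_k\|\ge r>0$ for all $k$, the same induction gives

$$(1-\theta)r\|d_k\|\le(1-\theta)\|g_k\|^2+|\beta_k|\,\|g_{k-1}\|^2\le\|g_k\|^2\le-\frac{g_k^Td_k}{c},$$

with the $\beta_k$ term absent for $k=1$. The proof of Theorem 3.2 then applies with $c(1-\theta)r$ in place of $mr$. The argument needs $\theta<1$, just as it needs $m>0$ in (2.1). We make no claim about the pure FR method or the truncated PRP method of [5].

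## 4. Conclusions

The threshold $m$ in the MPRP parameter controls both the descent and the length of the search direction, through the single inequality (2.4). With the Wolfe line search, this yields finite termination or $\liminf_{k\to\infty}\|g_k\|=0$ for every continuously differentiable function that is bounded below. Under Assumption H, it also shows that $O(\varepsilon^{-2})$ iterations suffice to reach $\|g_k\|\le\varepsilon$. The algorithm is unchanged, and we refer to [7] for numerical results.
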